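\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\qed{\rule{.08in}{.08in}}

\title{A Maximum Principle for the Generalized Discrete-Time Altafini Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
A short, self-contained proof is given of the clustering theorem of Wang, Liu, Morse, Anderson, and Fullmer for averaging over time-varying graphs whose arcs carry $m$th roots of unity. For repeatedly jointly strongly connected graphs, a prescribed nonzero clustering is reached exponentially fast, for almost all states at every sufficiently late initial time, if and only if the graphs are repeatedly jointly structurally balanced for that clustering. A two-agent example shows that the qualification on the initial time, which is implicit in the original proof, cannot be dropped. Both implications follow from one lemma on solutions whose maximum norm does not decrease. No expanded system and no consensus theorem is used. Under the same connectivity, the lemma also characterizes uniform exponential convergence to zero.
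\end{abstract}

\section{Introduction}

Repeated averaging is the basic mechanism in many models of opinion formation. In the DeGroot model \cite{degroot} it drives a connected group to agreement, and this remains true for changing networks under suitable joint connectivity \cite{cma}. Altafini \cite{altafini} showed that if some individuals negate the opinions they receive, then a structurally balanced network splits into two camps instead.

The discrete-time version of Altafini's model on time-varying signed graphs has been treated in several ways. Agreement in absolute value was proved by direct estimates in \cite{meng} and through recurrent inequalities in \cite{pc}. Hendrickx \cite{lift} lifted the model to a consensus process with twice as many agents; see also \cite{xia}. Liu, Chen, Ba\c{s}ar, and Belabbas \cite{lcbb} characterized exponential convergence to a given two-clustering. They prove sufficiency by a change of signs followed by the consensus theorem, and necessity by lifting.

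More than two clusters can form when signs are replaced by elements of a point group \cite{group} or by complex numbers. For complex weights and time-varying graphs, sufficient conditions for exponential convergence appear in \cite{acc}. Wang, Liu, Morse, Anderson, and Fullmer \cite{wang} found a necessary and sufficient condition when the gains are $m$th roots of unity. Their proof lifts the $n$ agents to $mn$ agents, relates paths in the two graphs, and analyzes the components of the lifted graph in the balanced and unbalanced cases. It then invokes a convergence theorem for consensus processes in each direction.

In this paper, the results of \cite{wang} are derived from one elementary fact: an average of points of a closed disk lies on the boundary only if the points coincide. Applied backward in time, this fact shows that a nonzero solution which keeps its maximum norm for long enough must have started at a multiple of a vector that balances the graphs (Lemma~\ref{lem:max}). Sufficiency, necessity, and convergence to zero are then short consequences. The lifting, the analysis of cycles and components, the change of variables, and the external convergence theorems are all avoided. One point in the statement of the main theorem of \cite{wang}, the time at which initial conditions are taken, has to be made precise, and this is done in Section~\ref{sec:main}.

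The individual tools are not new. Monotonicity of the maximum norm is used for signed graphs in \cite{meng}, and gaining one vertex per connected window is standard in consensus theory \cite{cma}. Strict decrease of a norm away from fixed points is the idea of paracontraction \cite{beyn}, which was applied to positive stochastic matrices in a mixed maximum norm in \cite{fullmer}. Measuring the distance to the line of equilibria is the idea behind Dobrushin's seminorm; see \cite{nowak,ofir}. The contribution here is to apply these tools directly to the gain matrices, where the case of equality produces structural balance.

\section{Problem Formulation}

Fix an integer $m\geq 2$, and let $\mathcal G$ be the group of $m$th roots of unity. The agents are labeled by $\mathbf n=\{1,\ldots,n\}$. At time $t=0,1,2,\ldots$, agent $i$ has a set $\mathcal N_i(t)\subset\mathbf n$ of $m_i(t)$ neighbors, one of which is $i$ itself. The \emph{neighbor graph} $\mathbb N(t)$ has an arc $(j,i)$ for each $j\in\mathcal N_i(t)$. This arc carries a \emph{gain} $g_{ij}(t)\in\mathcal G$, with $g_{ii}(t)=1$. The states $x_i(t)\in\mathbb C$ obey
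\begin{equation}\label{eq:agent}
x_i(t+1)=\frac{1}{m_i(t)}\sum_{j\in\mathcal N_i(t)}g_{ij}(t)x_j(t),
\end{equation}
or, in matrix form and from an initial time $t_0\geq0$,
\begin{equation}\label{eq:sys}
x(t+1)=G(t)x(t),\qquad t\geq t_0 .
\end{equation}
Throughout, $\|x\|=\max_i|x_i|$. Two properties are immediate from \eqref{eq:agent}: $\|G(t)x\|\leq\|x\|$ for all $x$, and $G(t)$ takes only finitely many values.

Let $\mathcal I$ be the set of \emph{clustering vectors}, that is, of all $b\in\mathcal G^n$ with $b_1=1$. A solution \emph{reaches an $m$-modulus consensus corresponding to $b$} if $x(t)\to cb$ for some complex $c\neq0$. The moduli of all states then tend to $|c|$, and agents $i$ and $j$ share a limit exactly when $b_i=b_j$. Convergence is \emph{exponentially fast} if the distance to the limit is $O(\lambda^t)$ for some $\lambda\in(0,1)$. The problem is to decide from the graphs when this happens for almost all initial states, in the sense of Lebesgue measure.

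\section{Main Results}\label{sec:main}

We first recall the graphical notions of \cite{wang}. A graph with gains in $\mathcal G$ is \emph{structurally $m$-balanced with respect to} $b\in\mathcal I$, or \emph{$b$-balanced} for short, if
\begin{equation}\label{eq:bal}
g_{ij}b_j=b_i\quad\text{for every arc }(j,i).
\end{equation}
In \cite{wang} this is expressed by asking that every semi-walk from $j$ to $i$ have gain $b_i/b_j$, where an arc traversed backward contributes its inverse gain. The two forms agree, because an arc is a semi-walk and the ratios telescope.\footnote{The orientation is that of Proposition~2 and the example in \cite{wang}. The opposite orientation, which also occurs there, replaces $b$ by its complex conjugate.}

A finite sequence of graphs is \emph{jointly} strongly connected, or jointly $b$-balanced, if its union has that property. The union retains every arc with its gain. The sequence is \emph{jointly structurally unbalanced} if its union is $b$-balanced for no $b\in\mathcal I$. The sequence $\mathbb N(0),\mathbb N(1),\ldots$ has one of these properties \emph{repeatedly jointly} if there are positive integers $p_0,q_0$ such that each block
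\[
\mathbb N(q_0+kp_0),\ldots,\mathbb N(q_0+kp_0+p_0-1),\qquad k\geq0,
\]
has it jointly. Since \eqref{eq:bal} is checked arc by arc, the sequence is repeatedly jointly $b$-balanced exactly when $\mathbb N(t)$ is $b$-balanced for all large $t$.

\begin{theorem}\label{thm:1}
Let $\mathbb N(0),\mathbb N(1),\ldots$ be repeatedly jointly strongly connected, and let $b\in\mathcal I$. The following are equivalent.
\begin{itemize}
\item[(i)] The sequence is repeatedly jointly structurally $m$-balanced with respect to $b$.
\item[(ii)] For every sufficiently large $t_0$ and almost all $x(t_0)$, system~\eqref{eq:sys} reaches an $m$-modulus consensus corresponding to $b$ exponentially fast.
\item[(iii)] At least one solution, from some initial time, reaches an $m$-modulus consensus corresponding to $b$.
\end{itemize}
Moreover, if (i) holds, then for every $t_0\geq0$ there is a linear functional $\ell_{t_0}$ such that every solution converges exponentially fast to $\ell_{t_0}(x(t_0))\,b$. If $\mathbb N(t)$ is $b$-balanced for all $t\geq t_0$, then $\ell_{t_0}(b)=1$.
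\end{theorem}

The equivalence of (i) and (ii) is Theorem~1 of \cite{wang}. The statement there does not qualify the initial time, but its proof considers only the graphs from the first balanced block onward; compare \cite[Remark~2]{lcbb}. With the initial time fixed at $0$, sufficiency would be false. Indeed, take $n=m=2$, $b=(1,-1)$, and
\[
G(0)=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad
G(t)=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\ t\geq1 .
\]
All the graphs are complete and (i) holds, yet $x(2)=0$ for every $x(0)$.

Loss of all solutions to zero is the only possible failure, since a linear functional is either zero or nonzero almost everywhere. Thus Theorem~\ref{thm:1} also settles every prescribed initial time, including $0$: the consensus corresponding to $b$ is reached exponentially fast for almost all $x(t_0)$ if and only if (i) holds and not every solution from $t_0$ tends to zero.

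\begin{theorem}\label{thm:2}
Let $\mathbb N(0),\mathbb N(1),\ldots$ be repeatedly jointly strongly connected. The sequence is repeatedly jointly structurally unbalanced if and only if there are $C>0$ and $\lambda\in(0,1)$ such that
\[
\|x(t)\|\leq C\lambda^{t-t_0}\|x(t_0)\|
\]
for all $t\geq t_0\geq0$ and all $x(t_0)$.
\end{theorem}

This contains Theorem~2 of \cite{wang}, which asserts asymptotic convergence to zero for repeatedly jointly unbalanced sequences. The exponential rate was obtained earlier in \cite{acc}, and an equivalence of this kind for $m=2$ in \cite{lcbb}.

\section{Analysis}\label{sec:analysis}

In this section we prove one lemma and deduce both theorems from it. The graph sequence is assumed to be repeatedly jointly strongly connected. Any $q_0+2p_0$ consecutive graphs contain a whole block, so we may fix $p$ such that every \emph{window}
\[
\mathbb H(s)=\mathbb N(s)\cup\cdots\cup\mathbb N(s+p-1),\qquad s\geq0,
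\]
is strongly connected. Put
\[
\Phi_s=G(s+np-1)\cdots G(s+1)G(s).
\]
There are only finitely many distinct matrices $\Phi_s$.

\begin{lemma}\label{lem:max}
If $\|\Phi_su\|=\|u\|>0$, then $\mathbb H(s)$ is $b$-balanced for exactly one $b\in\mathcal I$, and $u=u_1b$.
\end{lemma}

\vspace{0.1in}\noindent{\bf Proof:}
Scale so that $\|u\|=1$, and let $x$ be the solution with $x(s)=u$. Its norm never increases, so it equals $1$ for $s\leq t\leq s+np$. For these $t$, the set
\[
S(t)=\{i\in\mathbf n:|x_i(t)|=1\}
\]
is therefore nonempty. If $i\in S(t+1)$, then \eqref{eq:agent} writes a point of the unit circle as an average of points of the closed unit disk. These points must all equal their average:
\begin{equation}\label{eq:rigid}
g_{ij}(t)x_j(t)=x_i(t+1)\quad\text{for all }j\in\mathcal N_i(t).
\end{equation}
Hence $\mathcal N_i(t)\subset S(t)$. In particular, $S(t+1)\subset S(t)$.

Suppose that $s\leq t\leq s+(n-1)p$ and $S(t+p)\neq\mathbf n$. Since $\mathbb H(t)$ is strongly connected, some $\mathbb N(\tau)$ with $t\leq\tau<t+p$ has an arc from a vertex $j\notin S(t+p)$ to a vertex $i\in S(t+p)\subset S(\tau+1)$. Then $j\in S(\tau)\subset S(t)$, so $S(t)$ is strictly larger than $S(t+p)$. Going back $n-1$ windows from time $s+np$, we obtain $S(s+p)=\mathbf n$.

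Thus \eqref{eq:rigid} holds for every $i$ when $s\leq t<s+p$. Taking $j=i$ shows that $x(t)=u$ for $s\leq t\leq s+p$. Now \eqref{eq:rigid} says that $g_{ij}u_j=u_i$ on every arc of $\mathbb H(s)$. It follows that $u_i/u_1$ is the product of the gains along any path from $1$ to $i$ in $\mathbb H(s)$. So $b=u/u_1$ belongs to $\mathcal I$ and satisfies \eqref{eq:bal}. Any clustering vector satisfying \eqref{eq:bal} is given by the same products, which proves uniqueness.
\hfill$\qed$

\vspace{0.1in}\noindent{\bf Proof of Theorem~\ref{thm:1}:}
(Sufficiency) Assume (i), and take any $q$ such that $\mathbb N(t)$ is $b$-balanced for all $t\geq q$. Then $G(t)b=b$ for $t\geq q$. Let
\[
d(x)=\min_{c\in\mathbb C}\|x-cb\|
\]
be the distance from $x$ to the line $\mathbb Cb$.

Let $s\geq q$ and $\|u\|=1$. By Lemma~\ref{lem:max}, either $\|\Phi_su\|<1$, or $u\in\mathbb Cb$ and hence $d(\Phi_su)=0$. In both cases $d(\Phi_su)<1$. The function $d$ is continuous, the unit sphere is compact, and the $\Phi_s$ are finite in number. So there is $\rho\in(0,1)$ with $d(\Phi_su)\leq\rho\|u\|$ for all $s\geq q$ and all $u$. Choosing $u=x-cb$ with $\|u\|=d(x)$ gives
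\[
d(\Phi_sx)=d(\Phi_su)\leq\rho\,d(x).
\]
Consequently, for every solution and every $k\geq0$ there is $c_k\in\mathbb C$ such that
\begin{equation}\label{eq:trap}
\|x(t)-c_kb\|\leq\rho^k\|x(q)\|
\end{equation}
at $t=q+knp$. The bound persists for all later $t$, because $x(t)-c_kb$ also solves \eqref{eq:sys} from time $q$ on. Hence $x(t)$ is a Cauchy sequence, its limit lies in $\mathbb Cb$, and $x(t)$ is within $2\rho^k\|x(q)\|$ of the limit for $t\geq q+knp$. This is exponential convergence.

For any $t_0\leq q$ the limit depends linearly on $x(t_0)$, so it has the form $\ell_{t_0}(x(t_0))\,b$. As $q$ may be taken arbitrarily large, this covers every $t_0$. The constant solution $b$ shows that $\ell_q(b)=1$, so the limit is nonzero for all $x(q)$ outside a hyperplane. This proves (ii) and the final assertions of the theorem.

(Necessity) Clearly (ii) implies (iii). Assume (iii), so that some solution tends to $v=cb\neq0$. Then
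\[
\|G(t)v-v\|\leq\|v-x(t)\|+\|x(t+1)-v\|\longrightarrow0 .
\]
The left side takes finitely many values, so $G(t)v=v$ for all large $t$. Hence $\Phi_sv=v$ for all large $s$. By Lemma~\ref{lem:max}, these windows $\mathbb H(s)$ are balanced with respect to $v/v_1=b$, which is (i).
\hfill$\qed$

\vspace{0.1in}\noindent{\bf Proof of Theorem~\ref{thm:2}:}
Suppose that the sequence is repeatedly jointly structurally unbalanced. Adding arcs preserves unbalance, so we may enlarge $p$ until every window is also unbalanced. Lemma~\ref{lem:max} then gives $\|\Phi_su\|<1$ whenever $\|u\|=1$. By compactness and finiteness, there is $\rho\in(0,1)$ with $\|\Phi_su\|\leq\rho\|u\|$ for all $s$ and $u$. The bound follows with $C=1/\rho$ and $\lambda=\rho^{1/(np)}$.

Conversely, assume the bound and choose $r\geq1$ with $C\lambda^r<1$. If $r$ consecutive graphs were jointly $b$-balanced, the solution starting at $b$ at the first of these times would remain at $b$ for $r$ steps, contrary to the bound. So any $r$ consecutive graphs are jointly structurally unbalanced.
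\hfill$\qed$

\vspace{0.1in}
Equal weights are only a convenience in Theorem~\ref{thm:1}. Suppose, as in \cite{lcbb}, that the factors $1/m_i(t)$ in \eqref{eq:agent} are replaced by weights $w_{ij}(t)\geq\beta>0$ that sum to one over $j\in\mathcal N_i(t)$. Lemma~\ref{lem:max} and its proof are unchanged. For sufficiency, finitely many strings $\mathbb N(s),\ldots,\mathbb N(s+np-1)$ occur with $s\geq q$. The matrix products over these strings, with all admissible weights, form a compact set, which again yields a single $\rho<1$. For necessity, $G(t)b-b\to0$ as before, whereas an arc into $i$ that violates \eqref{eq:bal} at time $t$ forces
\[
\operatorname{Re}\Bigl(1-\frac{(G(t)b)_i}{b_i}\Bigr)\geq\beta\Bigl(1-\cos\frac{2\pi}{m}\Bigr).
\]
Such arcs therefore occur at only finitely many times.

\section{Conclusion}

For repeatedly jointly strongly connected graphs with gains in a finite cyclic group, the criteria for nonzero clustering and for uniform exponential convergence to zero have been derived from a single maximum principle. The necessity argument needs just one solution with the prescribed nonzero limit and no assumption on its rate. In the sufficiency statement, convergence is exponential from every initial time, and the limit is nonzero for almost all initial states unless an initial segment of graphs sends every solution to zero. The contraction factor is obtained by compactness, so the argument, like that of \cite{wang}, does not give an explicit rate.

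\end{document}
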